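# Minimax Rates of Information Fusion for Systems with Arbitrary Bounded Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a system of $n$ parameters related by a law, in which noisy measurements are fused by minimizing the observed violation of the law. Rao, Reister and Barhen stated a distribution-free guarantee for laws of bounded variation and fuser classes of finite pseudo-dimension. We show that it fails as stated, and replace it by a theorem that applies to every bounded Borel law. We associate to the law a functional $\Gamma$ that measures its approximability by step functions. If each parameter has a fuser class of pseudo-dimension at most $D\ge2$, the minimax expected excess error from $s\ge D$ observations is $\Gamma(s/D)\sqrt{D/s}$, up to factors depending only on $n$. The worst case is taken over composite fuser classes that need not be Cartesian products, and a method must select a member of the class. Least violation attains this rate. The rate tends to zero exactly when the law is a uniform limit of step functions, and is of order $s^{-1/2}$ exactly when $\Gamma$ is bounded.

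**Keywords and Phrases:** Physical laws, measurement fusion, pseudo-dimension, minimax rates, majorizing measures.

## 1 Introduction

Consider a physical system whose parameters are observed through several sensors and computational estimators with unknown error distributions. The true parameter values are unavailable, so a fuser cannot be trained against them. Rao, Reister and Barhen [11] proposed to choose instead the fuser whose outputs least violate a known law, and analyzed this method for Lipschitz laws. Theorem 1 of their sequel [12] concerns laws of bounded variation in each variable separately. It asserts that a sample of size

$$
O\Big(\frac{M_L^2}{\epsilon^2}\Big[d\ln\frac M\epsilon+n\ln\frac1\delta\Big]\Big) \tag{1.1}
$$

gives excess error at most $\epsilon$ with probability $1-\delta$. Here $M_L$ and $M$ bound the law and the fusers, and $d$ is the sum of the pseudo-dimensions of the $n$ fuser classes. A journal treatment followed in [13]; our comparisons are with the statement in [12].

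The underlying question is how composition with a fixed function affects uniform convergence. For Lipschitz functions there are contraction inequalities [6, 7] and aggregation bounds [1, 2], and continuous functions preserve Glivenko–Cantelli classes [16]. For translations and dilations of a function of one variable, bounded variation [9] or bounded $p$-variation [4] gives polynomial covering numbers. Discontinuous objectives can also be handled when the loss and the class are jointly definable in an o-minimal structure [8]. These are sufficient conditions. We know of no earlier result that determines the rate for each individual law.

In this paper we determine that rate, up to factors depending on $n$. The result has two parts:

1. For every bounded law, the excess error of least violation is bounded in terms of a functional $\Gamma$ of the law, with a universal constant.
2. For every bounded law, there is a fuser class on which no method does better in expectation, up to a factor depending only on $n$.

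Thus $\Gamma$ identifies the laws for which pseudo-dimension alone yields a guarantee. They include laws of infinite $p$-variation for every $p$, and exclude some laws admitted in [12]. For $n\ge2$, the classes in the second part tie the $n$ fusers together through a common index. For full Cartesian products we prove sharpness of the uniform deviation bound, but not a minimax lower bound.

The proofs use Haussler's packing bound [5], and the generic chaining and majorizing measure theorem of Fernique and Talagrand [15]. The use of random shifts is suggested by Fernique's theorem on stationary Gaussian processes. Comparing Rademacher averages at two sample sizes to obtain a minimax bound is a known device [10]. The main new step converts an arbitrary measure on the parameter space into a random monotone path that detects the irregularity of the law at all scales at once.

Section 2 gives the formulation and a counterexample to the statement in [12]. Section 3 contains the main theorem, its proof and its corollaries. Section 4 applies them to two physical systems.

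## 2 Physical Laws and Fuser Classes

The parameter vector $(p_1,\dots,p_n)$ lies in $Q=[-M,M]^n$. The violation of the law is a bounded, nonconstant Borel function $L:Q\to\mathbb R$, and we put $M_L=\sup L-\inf L$. The *record* $X_z$ consists of all measurements and estimators obtained at $z=1,\dots,s$. Records are independent, but need not be identically distributed.

A fuser $f_i\in\mathcal F_i$ maps the measurements and estimators of $p_i$ into $[-M,M]$. A *composite class* is any nonempty $\mathcal F\subseteq\mathcal F_1\times\dots\times\mathcal F_n$. The case of equality, considered in [12], is a *product class*. Proper subsets arise, for example, when the fusers share weights. For $f\in\mathcal F$ let

$$
\hat E(f)=\frac1s\sum_{z=1}^sL(f(X_z)),\qquad E(f)=\mathbb E\,\hat E(f),\qquad E^*=\inf_{f\in\mathcal F}E(f).
$$

Let $\hat f$ be any minimizer of $\hat E$. For an approximate minimizer, the optimization error is added to the upper bounds. We assume that $\hat f$ and the suprema over $\mathcal F$ are measurable.

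The pseudo-dimension $\mathrm{Pdim}(\mathcal F_i)$ is the VC dimension of the sets $\{(x,r):g(x)\ge r\}$, $g\in\mathcal F_i$. We use the following fact repeatedly. *If $t$ ranges over an ordered set and $t\mapsto g_t(x)$ is monotone for each $x$, then $\{g_t\}$ has pseudo-dimension at most one.* Indeed, each threshold test changes at most once as $t$ increases, so two tests give at most three patterns.

**Example 1:** Take the law $p_1=p_2$, with $L=\mathbf 1_{\{p_1\ne p_2\}}$ and $M=2$. Its variation in each variable is at most 2, and it satisfies the monotonicity condition of [12]. Let the two sensors report $X$ and $X+1$, where $X$ is uniform on $(0,1)$. Let $A_0=(0,1/2]$, and let $A_1,A_2,\dots$ list the finite unions of rational intervals of total length at most $1/4$. Define

$$
f_{1,t}\equiv4^{-t},\qquad f_{2,t}(y)=\begin{cases}4^{-t},&y-1\in A_t,\\ 2\cdot4^{-t},&\text{otherwise.}\end{cases}
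$$

Both families are monotone in $t$. Add the identity to each, so that the isolation property of [12] holds. The resulting classes have pseudo-dimension at most 2, and we take their product.

The pair $(f_{1,t},f_{2,t})$ violates the law exactly when $X\notin A_t$. Almost surely, every other pair violates it at every record. Thus $E^*=1/2$. Some $A_t$ contains the whole sample, so $\hat E(\hat f)=0$. Unless the sample lies in $A_0$, every minimizer has $t\ge1$. Hence, for all $s$,

$$
\mathbb P[E(\hat f)-E^*\ge1/4]\ge1-2^{-s}.
$$

This contradicts both the finite-sample and the asymptotic claims of [12, Theorem 1]. The proof there multiplies covering numbers obtained with all but one argument frozen, and such covers do not combine when all arguments vary. The example is related to the known fact that differences of VC-subgraph classes need not be VC-subgraph. $\square$

For independent and identically distributed records with distribution $P$, define the minimax error

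$$
\mathcal R(s,D)=\sup_{\mathcal F}\ \inf_{\tilde f}\ \sup_P\ \mathbb E[E(\tilde f)-E^*].
$$

The outer supremum is over composite classes with $\mathrm{Pdim}(\mathcal F_i)\le D$ for all $i$. The infimum is over all methods, possibly randomized, that select a member of $\mathcal F$ from the sample. This restriction is needed, since otherwise a method could ignore the data and output a constant at which $L$ is smallest.

## 3 Fusion Error for an Arbitrary Law

An *$N$-grid* partitions each axis of $Q$ into at most $N$ intervals, single points being allowed. Its *cells* are the products of these intervals. An *$N$-step function* is a function constant on the cells of some $N$-grid. Put $N_0=1$ and $N_k=2^{2^k}$ for $k\ge1$. For a finitely supported probability measure $\mu$ on $Q$, let

$$
\alpha_k(\mu)=\inf_g\|L-g\|_{L^2(\mu)},\qquad \beta_k=\inf_g\|L-g\|_\infty,
$$

where $g$ ranges over $N_k$-step functions. For $1\le\tau\le\infty$, define

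$$
\Gamma(\tau)=\sup_\mu\sum_{k\ge0:\ 2^k\le\tau}2^{k/2}\alpha_k(\mu). \tag{3.1}
$$

The same measure is used at all scales. Note that $\Gamma$ is nondecreasing and $\Gamma(1)=\beta_0=M_L/2$. Below, $C$ and $c$ denote positive universal constants, which may change from line to line.

**Theorem 1** *Let $L$ be any bounded Borel law.*

*(a) Let $\mathcal F$ be a composite class with $\mathrm{Pdim}(\mathcal F_i)\le d_i$, where $d_i\ge1$, and let $s\ge d=\sum_id_i$. For independent records with arbitrary distributions,*

$$
\mathbb E\sup_{f\in\mathcal F}|\hat E(f)-E(f)|\le\epsilon_s:=C\Big(\Gamma(s/d)+M_L\sqrt{\ln2n}\Big)\sqrt{\frac ds}.
$$

*Moreover, $\mathbb E[E(\hat f)-E^*]\le2\epsilon_s$, and with probability at least $1-\delta$,*

$$
E(\hat f)-E^*\le2\epsilon_s+M_L\sqrt{2\ln(1/\delta)/s}.
$$

*(b) For all $s\ge D\ge2$,*

$$
2^{-Cn}\,\Gamma(s/D)\sqrt{\frac Ds}\ \le\ \mathcal R(s,D)\ \le\ C\sqrt{n\ln2n}\ \Gamma(s/D)\sqrt{\frac Ds},
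$$

*and $\hat f$ attains the upper bound.*

We first prove the upper bounds. The lower bound then follows from four lemmas. Throughout, the $\sigma$'s are independent uniform signs.

**Proof of the upper bounds:** Subtract a constant so that $0\le L\le M_L$. By symmetrization, it suffices to fix records $x_1,\dots,x_s$ and prove

$$
\mathbb E\sup_f|\langle\sigma,v(f)\rangle|\le C\sqrt{sd}\,\big(\Gamma(s/d)+M_L\sqrt{\ln2n}\big),\qquad v(f)=\big(L(f(x_z))\big)_{z\le s}. \tag{3.2}
$$

There are finitely many sign vectors, so we may take $\mathcal F$ finite. Let $K=\lfloor\log_2(s/d)\rfloor$, and let $\mu_f$ be the empirical measure of $f(x_1),\dots,f(x_s)$. Fix a sequence $g=(g_0,\dots,g_K)$, where $g_k$ is an $N_k$-step function with values in $[0,M_L]$, and put

$$
\Phi(g,\mu)=\sum_{k\le K}2^{k/2}\|L-g_k\|_{L^2(\mu)}.
$$

*Covers.* Consider a level $k\ge1$ with $2^k\ge\ln2n$. Let $\iota_i(y)$ be the index of the interval containing $y$ on axis $i$ of the grid of $g_k$. Since $\iota_i$ is nondecreasing, the sets

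$$
\{(z,r):\iota_i(f_i(x_z))\ge r\}\subseteq\{1,\dots,s\}\times\{1,\dots,N_k\}
$$

form a class of VC dimension at most $d_i$. By Haussler's bound [5], such a class has an $\eta$-cover in $L^1$, for any probability measure and $0<\eta\le1$, of size at most $e(d_i+1)(2e/\eta)^{d_i}\le(4e^2/\eta)^{d_i}$.

Use the uniform measure and $\eta=4^{-k}/(nN_k)$. The indices on each axis are then reproduced at all but $4^{-k}s/n$ records. Combining the axes gives vectors $v_k(f)\in[0,M_L]^s$ that agree with $(g_k(f(x_z)))_z$ at all but $4^{-k}s$ records. As $f$ varies, they take at most $(4e^2n4^kN_k)^d\le\exp(Cd2^k)$ values.

At the remaining levels, including $k=0$, set $v_k(f)=0$. These levels have $\sum2^{k/2}\le C\sqrt{\ln2n}$. Therefore

$$
\sum_{k\le K}2^{k/2}\|v(f)-v_k(f)\|_2\le\sqrt s\,\big(\Phi(g,\mu_f)+CM_L\sqrt{\ln2n}\big). \tag{3.3}
$$

*Chaining.* For $r\ge1$, Hoeffding's inequality gives

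$$
\mathbb E\big(|\langle\sigma,w\rangle|-r\|w\|_2\big)_+\le2\|w\|_2e^{-r^2/2}.
$$

The increments $w=v_k(f)-v_{k-1}(f)$ take at most $\exp(Cd2^k)$ values, each of norm at most $M_L\sqrt s$. Take $r=C'\sqrt{d2^k}$ with $C'$ a large constant, and let $W_g$ be the sum of these positive parts over all levels and increments. Then $\mathbb EW_g\le M_L\sqrt s$.

The remainder satisfies $|\langle\sigma,v(f)-v_K(f)\rangle|\le\sqrt{2d2^K}\,\|v(f)-v_K(f)\|_2$, because $s\le2d2^K$. Telescoping and using (3.3), we get for all $f$

$$
|\langle\sigma,v(f)\rangle|\le W_g+C\sqrt{sd}\,\big(\Phi(g,\mu_f)+M_L\sqrt{\ln2n}\big). \tag{3.4}
$$

*Averaging over $g$.* Let $\mu$ range over the simplex of probability measures on the finite set $\{f(x_z)\}$, and let $\nu$ range over finitely supported distributions on sequences $g$. The function $\int\Phi(g,\mu)\,d\nu(g)$ is concave and continuous in $\mu$, and is linear and bounded in $\nu$. The simplex is compact, so the minimax theorem [14] gives

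$$
\inf_\nu\max_\mu\int\Phi\,d\nu=\max_\mu\inf_g\Phi(g,\mu)\le\Gamma(s/d).
$$

Here we used that clipping a step function to $[0,M_L]$ does not increase its error. Integrate (3.4) against a nearly optimal $\nu$, take the supremum over $f$, and then take expectations. This proves (3.2).

The other claims in (a) follow from $E(\hat f)-E^*\le2\sup_f|\hat E(f)-E(f)|$ and McDiarmid's inequality with differences $M_L/s$. For the upper bound in (b), use (a) with $d=nD$ if $s\ge nD$, and the trivial bound $M_L=2\Gamma(1)$ otherwise. $\square$

The first lemma shows that $\Gamma$ controls uniform approximation.

**Lemma 1** *If $\tau<\infty$ and $2^k\le2\tau$, then $2^{k/2}\beta_k\le2n\,\Gamma(\tau)$.*

**Proof:** Call $[y,y']$ an *$\epsilon$-jump* of axis $i$ if there are two points of $Q$ that differ only in coordinate $i$, where they equal $y$ and $y'$, and whose $L$-values differ by more than $\epsilon$.

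Suppose that an axis does not have $J$ disjoint $\epsilon$-jumps. Then some $J-1$ points meet all its $\epsilon$-jumps. This is Gallai's piercing argument: the infimum of the right endpoints meets every jump not wholly to its right, and the remaining jumps do not include $J-1$ disjoint ones. Making these points singletons cuts the axis into at most $2J-1$ intervals, none containing an $\epsilon$-jump. If this holds on every axis, changing one coordinate at a time shows that $L$ oscillates by at most $n\epsilon$ on each cell.

Suppose instead that some axis has $J\ge2N_k$ disjoint $\epsilon$-jumps. Let $\mu$ be uniform on the $2J$ points witnessing them. An $N_k$-grid separates fewer than $N_k$ of the pairs. Each other pair contributes at least $\epsilon^2/2$ to the sum of squared errors of a step function on that grid. Hence

$$
\alpha_k(\mu)\ge\epsilon/\sqrt8. \tag{3.5}
$$

Take $J=2N_k$ and any $\epsilon>\sqrt8\sup_\mu\alpha_k(\mu)$. The first case then holds on every axis, and $2J-1\le N_{k+1}$. Thus $\beta_{k+1}\le\sqrt2\,n\sup_\mu\alpha_k(\mu)$. This proves the lemma for $k\ge1$, and $\beta_0=\Gamma(1)$. $\square$

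A *monotone path* is a map from an ordered set into $Q$ each of whose coordinates is nondecreasing or nonincreasing. Define

$$
\rho_m=\sup\ \mathbb E\max_{t\in T}\sum_{j=1}^m\sigma_jL(u_j(t)),
$$

where the supremum is over finite ordered sets $T$ and monotone paths $u_1,\dots,u_m$ on $T$. The sequence $\rho_m$ is nondecreasing, since we may add a constant path, and it is subadditive. Hence $\rho_{m'}\le(m'/m+1)\rho_m$ for all $m'\ge0$ and $m\ge1$.

**Lemma 2** *We have $\rho_{qm}\ge\sqrt{q/3}\,\rho_m$ for integers $q\ge1$, and $\rho_m\ge M_L\sqrt{m/12}$. For independent standard Gaussians $\gamma_j$ and monotone paths $u_j$ on a finite set,*

$$
\mathbb E\max_t\sum_{j=1}^m\gamma_jL(u_j(t))\le5\rho_m.
$$

**Proof:** Repeat the path $u_j$ exactly $q_j$ times. Its coefficient becomes a symmetric variable with mean absolute value at least $\sqrt{q_j/3}$, by Khintchine's inequality. The expression $\mathbb E\max_t\sum_j\sigma_jw_jL(u_j(t))$ is even and convex in each $w_j$. By Jensen's inequality, it is therefore at most $\rho_{q_1+\dots+q_m}$ whenever $q_j\ge3w_j^2$ for all $j$.

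This gives the first claim. The second follows because any two points form a monotone path, so $\rho_1\ge M_L/2$. For the third, condition on $w_j=|\gamma_j|$ and take $q_j=\lceil3\gamma_j^2\rceil$, whose mean is at most 4. $\square$

For the next two lemmas, fix an integer $K\ge0$ and write $\Gamma=\Gamma(2^K)$. Put $a=n+6$ and $\ell=\lfloor K/a\rfloor$. For $1\le l\le\ell$, put

$$
\kappa_l=a(l-1),\qquad H_l=2^{2^{\kappa_l}},\qquad R_l=H_l^8,\qquad b_l=5n\Gamma\,2^{-\kappa_l/2}.
$$

**Lemma 3** *For each finitely supported $\mu$ there is a random monotone path $u:[0,1]\to Q$ such that, whenever $1\le l\le\ell$ and $|t-t'|\ge2/R_l$,*

$$
\mathbb E\min\big\{(L(u(t))-L(u(t')))^2,\ b_l^2\big\}\ \ge\ \lambda_l^2:=2^{-n-4}\big(\alpha_{al}(\mu)^2-2M_L^2/R_l\big)_+ .
$$

**Proof:** For a cell $B$ of positive mass, let $\mu_B$ be $\mu$ conditioned on $B$, and let $\mathrm{var}(B)$ be the variance of $L$ under $\mu_B$. When $l$ is fixed, write $H=H_l$, $R=R_l$ and $G=N_{al-1}=H^{2^{n+5}}$.

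*Grids.* Let $\mathcal G_0=\{Q\}$. Let $\mathcal G_l$ be the common refinement of three $G$-grids:

- the grid $\mathcal G_{l-1}$;
- a grid on whose cells $L$ oscillates by at most $b_l$, which exists by Lemma 1;
- a grid in which every interval is a single point or has marginal $\mu$-mass at most $2/G$, obtained by making singletons of the marginal quantiles of orders $2r/G$, $1\le r<G/2$.

Since $3G\le N_{al}$, the refinement is an $N_{al}$-grid. Consequently

$$
\sum_{B\in\mathcal G_l}\mu(B)\,\mathrm{var}(B)\ge\alpha_{al}(\mu)^2. \tag{3.6}
$$

*Ordered sequences of cells.* For $\omega\in\{-1,1\}^n$, call a sequence of cells *$\omega$-ordered* if $\omega_iy_i\le\omega_iy_i'$ for all $i$ whenever $y$ belongs to an earlier term and $y'$ to a later one.

Given $B\in\mathcal G_{l-1}$, draw $S=R^{2^{n-1}+1}$ independent points from $\mu_B$. By the Erdős–Szekeres theorem [3], any $R^2$ real numbers contain a monotone subsequence of length $R$. Sorting by the first coordinate and applying this to the other coordinates shows that any $S/R$ points include $R$ that form a monotone path.

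Remove such paths until fewer than $S/R$ points remain, and divide the remaining points arbitrarily into sequences of length $R$. Choose one of the $S/R$ sequences uniformly, and let $B_1,\dots,B_R$ be the cells of $\mathcal G_l$ containing its points. If $I$ is an independent uniform index, the $I$th point is a uniformly chosen member of the original sample. Thus $B_I$ is distributed as the cell of a point drawn from $\mu_B$.

The chosen points fail to form a monotone path with probability at most $1/R$. If they do form one, their cells are $\omega$-ordered for some $\omega$, unless two points share a non-singleton interval on some axis. For a given pair of sample points and a given axis, such a collision has probability at most $2/(G\mu(B))$.

Now choose $B$ with probability $\mu(B)$. There are at most $H^n$ choices of $B$, so the probability of any collision is at most

$$
nS^2H^n/G\le H^{2n+2^{n+3}+16-2^{n+5}}\le1/R.
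$$

Hence the sequence of cells is ordered for some $\omega$ with probability at least $1-2/R$. Since $\mathrm{var}(B_I)\le M_L^2$, (3.6) gives

$$
\mathbb E\big[\mathrm{var}(B_I)\,\mathbf 1\{\text{ordered for some }\omega\}\big]\ge\alpha_{al}(\mu)^2-2M_L^2/R. \tag{3.7}
$$

*Construction.* Choose $\omega$ uniformly, once and for all. Start with the single block $[0,1)$, labelled $Q$. At stage $l$, independently for each block with label $B$, draw $B_1,\dots,B_R$ as above.

- If the sequence is $\omega$-ordered, split the block into $R$ equal half-open blocks, labelled $B_1,\dots,B_R$ from left to right.
- Otherwise keep the block whole and label it $B_I$.

After stage $\ell$, assign to each block with label $B$ an independent point drawn from $\mu_B$. This defines $U:[0,1)\to Q$. The labels are nested and every split is $\omega$-ordered, so $U$ is a monotone path. All blocks are dyadic intervals.

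In both cases, a uniform point of the old block receives a label distributed as $B_I$. Induction therefore gives two facts.

1. Given $\omega$, the stage-$l$ label of a uniform $x\in[0,1)$ is $B$ with probability $\mu(B)$.
2. Given $\omega$ and the first $l$ stages, the restrictions of $U$ to distinct blocks are independent. If $x$ is uniform in a block labelled $B$, then $U(x)$ has distribution $\mu_B$.

Let $x$ be uniform on $[0,1)$. Let $Z=\mathrm{var}(B)$ if $x$ lies in a block with label $B$ created by a split at stage $l$, and let $Z=0$ otherwise. By the first fact, the sequence drawn at stage $l$ for the block containing $x$ is independent of $\omega$. Thus (3.7) yields

$$
\mathbb EZ\ge2^{-n}\big(\alpha_{al}(\mu)^2-2M_L^2/R\big)_+=16\lambda_l^2. \tag{3.8}
$$

*Increments of $U$.* Put $\Psi(x,y)=\min\{(L(U(x))-L(U(y)))^2,b_l^2\}$. Let $\eta$ be a power of two with $2/R\le\eta\le1$. Let $x$ be uniform on $[0,1)$, and let $y$ be uniform in the dyadic interval of length $\eta$ containing $x$.

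Condition on $\omega$, on the first $l$ stages, and on $x$ lying in a given block with label $B$ created by a split at stage $l$. This block has length at most $1/R\le\eta/2$, so $y$ lies outside it with probability at least $1/2$. In that case, by the second fact, $U(x)$ has distribution $\mu_B$ and is independent of $U(y)$.

For every real $r$ we have

$$
\int\min\{(L-r)^2,b_l^2\}\,d\mu_B\ge\mathrm{var}(B).
$$

Indeed, moving $r$ to the nearest point of $[\inf_BL,\sup_BL]$ can only decrease the integrand, and makes the truncation inactive. With (3.8), we conclude that

$$
\mathbb E\Psi(x,y)\ge\tfrac12\mathbb EZ\ge8\lambda_l^2. \tag{3.9}
$$

*Random shift and speed.* Extend $U$ to $\mathbb R$ by its first and last values. Let $\xi$ and $\zeta$ be uniform on $[-1,1]$ and $[0,1]$, independent of each other and of $U$. Define the monotone path $u(t)=U(\xi+t\zeta)$.

Given $t'-t\ge2/R$, choose a power of two $\eta$ with $\eta\le t'-t<2\eta$, so that $\eta\ge2/R$. The pair $(\xi+t\zeta,\xi+t'\zeta)$ has density $1/(2(t'-t))\ge1/(4\eta)$ on the set of $0\le x\le y<1$ with $y-x\le\eta$. The pair in (3.9) has density $1/\eta$ on the union of the diagonal dyadic squares of side $\eta$. Since $\Psi$ is nonnegative and symmetric, the expectation in the lemma is at least $1/8$ of that in (3.9). $\square$

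**Lemma 4** *If $m\ge2^K$, then $\rho_m\ge2^{-Cn}\sqrt m\ \Gamma(2^K)$.*

**Proof:** If $\ell=0$, then $\Gamma\le C2^{a/2}M_L$ and Lemma 2 suffices. Assume $\ell\ge1$ and fix $\mu$. Take $m$ independent copies $u_j$ of the path in Lemma 3. Restrict them to $T=\{r/R_\ell:0\le r<R_\ell\}$, and put

$$
\Delta(t,t')^2=\sum_{j=1}^m\big(L(u_j(t))-L(u_j(t'))\big)^2.
$$

For fixed paths, $\Delta$ is the canonical distance of the Gaussian process in Lemma 2. The majorizing measure theorem [15, Chapter 2] provides nonempty sets $T_k\subseteq T$ with $|T_k|\le N_k$ such that

$$
\max_{t\in T}\sum_{k\ge0}2^{k/2}\Delta(t,T_k)\le C\,\mathbb E_\gamma\max_t\sum_j\gamma_jL(u_j(t))\le5C\rho_m. \tag{3.10}
$$

Call $l$ *good* if $m\lambda_l^2\ge64\cdot2^{\kappa_l}b_l^2$. Fix a good $l$, and let $\theta_l$ be the fraction of pairs in $T\times T$ with $\Delta(t,t')\le\sqrt m\,\lambda_l/2$.

At most a fraction $4/R_l$ of the pairs have $|t-t'|<2/R_l$. For each other pair, $\Delta(t,t')^2$ dominates a sum of $m$ independent variables in $[0,b_l^2]$, each of mean at least $\lambda_l^2$. By Chernoff's bound, the pair is counted in $\theta_l$ with probability at most $\exp(-m\lambda_l^2/(8b_l^2))\le1/R_l$. Thus $\mathbb E\theta_l\le5H_l^{-8}$.

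By the triangle inequality, a $\Delta$-ball of radius $\sqrt m\,\lambda_l/4$ contains at most a fraction $\sqrt{\theta_l}$ of $T$. Since $|T_{\kappa_l}|\le H_l$,

$$
\frac1{|T|}\sum_{t\in T}\Delta(t,T_{\kappa_l})\ge\frac{\sqrt m\,\lambda_l}4\big(1-H_l\sqrt{\theta_l}\big).
$$

Also $\mathbb E[H_l\sqrt{\theta_l}]\le\sqrt5\,H_l^{-3}\le1/2$. Bounding the maximum in (3.10) below by the average over $t$, and taking expectations, gives

$$
\sum_{l\ \mathrm{good}}2^{\kappa_l/2}\lambda_l\le C\rho_m/\sqrt m.
$$

Every other $l$ has $\lambda_l\le40n\Gamma/\sqrt m$. These levels therefore contribute at most $Cn\Gamma\sqrt{2^K/m}$ to $\sum_l2^{\kappa_l/2}\lambda_l$.

The sequence $\alpha_k(\mu)$ is nonincreasing, and $\alpha_{al}(\mu)\le2^{(n+4)/2}\lambda_l+M_L\sqrt{2/R_l}$. Moreover, $\sum_l2^{\kappa_l/2}R_l^{-1/2}\le C$. Grouping the indices $k$ into runs of length $a$, and using Lemma 2 to bound $M_L$, we obtain

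$$
\sum_{k\le K}2^{k/2}\alpha_k(\mu)\le2^{Cn}\Big(M_L+\sum_l2^{\kappa_l/2}\lambda_l\Big)\le A\Big(\frac{\rho_m}{\sqrt m}+\Gamma\sqrt{\frac{2^K}m}\Big),
$$

where $A=2^{C'n}$ for a universal $C'$.

Take the supremum over $\mu$. If $m\ge4A^22^K$, the last term can be absorbed into the left side, giving $\Gamma\le2A\rho_m/\sqrt m$. For general $m\ge2^K$, apply this to $qm$ with $q=\lceil4A^2\rceil$, and use $\rho_{qm}\le q\rho_m$. $\square$

**Proof of the lower bound in Theorem 1:** Let $D'=D-1$ and $m=\lceil s/D'\rceil$, so that $s/D\le m\le3s/D$. By Lemma 2, $\rho_{48m}\ge4\rho_m>0$. Choose monotone paths $u_1,\dots,u_{48m}$ on a finite set $T$ whose expected Rademacher maximum is at least $3\rho_m$. Among the points they visit, let $u^+$ and $u^-$ maximize and minimize $L$. Subtract a constant so that $L(u^-)=0$.

*The class.* Let $\mathcal X=\{1,\dots,D'\}\times\{1,\dots,48m\}$. The input space is the disjoint union of $\mathcal X$, the interval $[0,1]$ and a point $*$. Encode it as a bounded subset of $\mathbb R$, and let every sensor report the same input.

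For $\mathbf t\in T^{D'}$, define $f^{\mathbf t}(h,j)=u_j(t_h)$ on $\mathcal X$, and $f^{\mathbf t}(*)=u^-$. Let $\bar L_{\mathbf t}\in[0,L(u^+)]$ be the average of $L\circ f^{\mathbf t}$ over $\mathcal X$. Choose $y_{\mathbf t}\in[0,1]$ with

$$
y_{\mathbf t}L(u^+)=L(u^+)-\bar L_{\mathbf t}/2.
$$

On $[0,1]$, set $f^{\mathbf t}(y)=u^+$ for $y\le y_{\mathbf t}$ and $f^{\mathbf t}(y)=u^-$ otherwise. Let $\mathcal F=\{f^{\mathbf t}\}$.

By the fact in Section 2, a set shattered by one coordinate of $\mathcal F$ has at most one point for each value of $h$, and at most one in $[0,1]$. It cannot contain $*$. Thus every coordinate class has pseudo-dimension at most $D$.

*The distributions.* Given signs $(\sigma_x)_{x\in\mathcal X}$, generate a record as follows. With probability $1/2$, output a uniform point of $[0,1]$. Otherwise draw $x$ uniformly from $\mathcal X$, and output $x$ if $\sigma_x=-1$ and $*$ if $\sigma_x=1$. The choice of $y_{\mathbf t}$ cancels the term $\bar L_{\mathbf t}$, leaving

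$$
E(f^{\mathbf t})=\frac{L(u^+)}2-\frac1{4|\mathcal X|}\sum_{x\in\mathcal X}\sigma_xL(f^{\mathbf t}(x)).
$$

Now let the signs be random. The maximum of the sum over $\mathbf t$ has expectation at least $3D'\rho_m$.

Let $S\subseteq\mathcal X$ be the set of points drawn while generating the sample, and let $S_h$ be its part with first coordinate $h$. The set $S$ is independent of $\sigma$. Given $S$, the output $\tilde f$ of any method is independent of the signs outside $S$. Since $|S|\le s\le D'm$,

$$
\mathbb E\sum_{x\in\mathcal X}\sigma_xL(\tilde f(x))\le\mathbb E\sum_h\rho_{|S_h|}\le\mathbb E\sum_h\Big(\frac{|S_h|}m+1\Big)\rho_m\le2D'\rho_m.
$$

Averaged over $\sigma$, the expected excess error is therefore at least

$$
\frac{D'\rho_m}{4|\mathcal X|}=\frac{\rho_m}{192\,m}.
$$

Lemma 4 with $K=\lfloor\log_2(s/D)\rfloor$ completes the proof. $\square$

Enlarging this class to the product of its coordinate classes can only increase $\sup_f|\hat E(f)-E(f)|$. Hence, for $s\ge D\ge2$, the worst-case expected uniform deviation over *product* classes is also of order $\Gamma(s/D)\sqrt{D/s}$, up to factors depending on $n$.

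If $\mathcal F$ contains every choice of one raw measurement or estimator per parameter, then $E^*$ is at most the error of the best such choice. The bounds of part (a) then also hold relative to that choice, as intended in [12].

**Corollary 1** *Fix $D\ge2$.*

1. *$\mathcal R(s,D)\to0$ if and only if $L$ is a uniform limit of step functions. In that case $E(\hat f)-E^*\to0$ almost surely for every composite class whose components have finite pseudo-dimension.*
2. *$\mathcal R(s,D)=O(s^{-1/2})$ if and only if $\Gamma(\infty)<\infty$.*
3. *If $\beta_k\asymp2^{-\vartheta k}$ with $0<\vartheta<1/2$, then $\mathcal R(s,D)\asymp(D/s)^\vartheta$ for $s\ge D$, with constants depending on $L$ and $n$.*

**Proof:** Combine Theorem 1 with the following consequence of Lemma 1 and (3.1):

$$
\frac{2^{K/2}\beta_K}{2n}\le\Gamma(2^K)\le\sum_{k\le K}2^{k/2}\beta_k. \tag{3.11}
$$

Almost sure convergence follows by taking $\delta=s^{-2}$ and applying the Borel–Cantelli lemma. $\square$

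We next give two corrected forms of the bounded variation hypothesis. Both coincide with that of [12] when $n=1$. Write $L(y;w)$ for the law with coordinate $i$ equal to $y$ and the other coordinates equal to $w$. Define

$$
V_i=\sup_{y_0<\dots<y_r}\ \sum_{j=1}^r\ \sup_w|L(y_j;w)-L(y_{j-1};w)|,\qquad V=\sum_iV_i.
$$

The condition in [12] fixes $w$ outside the sum. The quantity $V$ is finite for all Lipschitz laws and all step functions.

**Corollary 2** *(i) If $V<\infty$ and $0<\epsilon\le M_L$, then in the setting of Theorem 1(a), $\mathbb P[E(\hat f)-E^*>\epsilon]\le\delta$ whenever*

$$
s\ge\frac{CM_L^2}{\epsilon^2}\Big[d\ln\Big(2n+\frac V{M_L}\Big)+\ln\frac1\delta\Big].
$$

*(ii) If the variation of $L$ along every monotone path is at most $V'$, then $\Gamma(\infty)\le2^{Cn}V'$.*

**Proof:** (i) For $k\ge1$, axis $i$ cannot have $N_k/2$ disjoint $(2V_i/N_k)$-jumps. The first part of the proof of Lemma 1 gives $\beta_k\le V/N_k$. Also $\beta_k\le M_L$, so (3.11) gives $\Gamma(\infty)\le CM_L\sqrt{\ln(2+V/M_L)}$. Now apply Theorem 1(a).

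(ii) Each $L\circ u_j$ is a constant plus a difference of nondecreasing functions $h_j^\pm$ with values in $[0,V']$. Write $h_j^\pm(t)=\int_0^{V'}\mathbf 1\{h_j^\pm(t)>y\}\,dy$. For each $y$, the sets $\{j:h_j^\pm(t)>y\}$ are nested in $t$. Doob's inequality then gives $\rho_m\le4V'\sqrt m$, and Lemma 4 applies. $\square$

Compared with (1.1), part (i) has no $\ln(1/\epsilon)$ and no factor $n$ in the confidence term. It does depend on $V$, and this is unavoidable even for $n=1$. Let $L$ be $M_L$ times the indicator of $J\ge2$ interior points, so that $V=2JM_L$. By (3.5), $\Gamma(\tau)\ge cM_L\sqrt{\ln J}$ for $\tau\ge\log_2J$. Theorem 1(b) then shows that the factor $\sqrt{\ln(V/M_L)}$ must appear in the expected excess error.

The following example shows that neither side of (3.11) can replace $\Gamma$.

**Example 2:** Let $n=1$. For $k\ge1$, let the $S_k$ be disjoint sets of $N_k$ interior points, and let $h_k$ decrease to zero. Set $L=h_k$ on $S_k$ and $L=0$ elsewhere.

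An $N_k$-step function can reproduce all the spikes in $S_1,\dots,S_{k-1}$ and vanish elsewhere. Hence $\alpha_k(\mu)\le\sum_{l\ge\max(k,1)}h_l\sqrt{\mu(S_l)}$. Conversely, pair each point of $S_l$ with a nearby zero of $L$, and spread mass $w_l$ uniformly over these pairs. As in (3.5), $\alpha_{l-1}(\mu)\ge h_l\sqrt{w_l/8}$. The Cauchy–Schwarz inequality and optimization over $(w_l)$ give

$$
\Gamma(\infty)\asymp\Big(\sum_k2^kh_k^2\Big)^{1/2},\qquad\text{while}\qquad h_{k+1}/\sqrt8\le\beta_k\le h_k.
$$

For $h_k=2^{-k/2}/k$, the rate is $s^{-1/2}$, although $\sum_k2^{k/2}\beta_k$ diverges and $L$ has infinite $p$-variation for every $p$. For $h_k=2^{-k/2}/\sqrt k$, the rate $s^{-1/2}$ is unattainable, although $2^{k/2}\beta_k$ is bounded. $\square$

## 4 Phase Changes and Well Logs

The motivating discontinuous law in [12] describes boiling water. With temperature $p_1$ and a state variable $p_2$, its violation can be written as

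$$
L=\big|\mathbf 1_{\{p_2\ge1/2\}}-\mathbf 1_{\{p_1\ge T_0\}}\big|.
$$

For a known boiling point $T_0$ this is a step function with $V\le2$. By Corollary 2, $O((d+\ln(1/\delta))/\epsilon^2)$ records suffice.

Suppose now that the pressure $p_3$ is also fused, and that $T_0=T_0(p_3)$ is continuous and strictly increasing with values in $(-M,M)$. The boiling curve passes through the interior of some cell of every grid, so $\beta_k=1/2$ for all $k$. By Theorem 1(b) and (3.11), $\mathcal R(s,D)$ is bounded away from zero. A guarantee therefore requires more information about the fusers or the noise than pseudo-dimension provides.

Alternatively, the sharp transition can be replaced by a linear ramp of small width $w$ in $p_1-T_0(p_3)$. Then $V=O(1/w)$, and the sample size for the modified law grows only by a factor $O(\ln(1/w))$.

The methane hydrate law in [12] is a polynomial in porosity, hydrate concentration and density, so $V$ is finite. Porosity is fused by an affine combination of six estimators, which we clip to $[-M,M]$. The other two parameters have fixed estimators, so we may take $d=7+1+1=9$. If the measurement errors at different depths are independent, Corollary 2 applies even though the true parameters, and hence the distributions of the records, change with depth.

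## 5 Conclusions

For every bounded Borel law and every $s\ge D\ge2$, we determined the minimax expected error of fusion over composite classes whose components have pseudo-dimension at most $D$, up to factors depending on the number of parameters. Least violation attains this rate. Bounded variation in each variable separately does not ensure consistency, whereas uniform approximability by step functions is necessary and sufficient for the minimax error to vanish.

Two questions remain open. The constants in Theorem 1(b) differ by a factor exponential in $n$, and we do not know whether a polynomial factor is possible. For $n\ge2$, we also do not know whether a method other than least violation can achieve a better rate for some laws when the class is a full product.
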